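# The Exact Error Floor of Dynamic Pruning with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic pruning with feedback (DPF) trains a sparse model by updating a dense copy with gradients taken at its pruned version. The guarantee of Lin et al. (2020) contains the pruning error of the iterates, which is not known before the run. We replace this term by the pruning error of the minimizer, and we remove the assumption of bounded gradients. For magnitude pruning we find the optimal constant in the resulting bound on the distance to the minimizer, for every dimension, sparsity and condition number. The constant is finite exactly above an explicit density threshold. On quadratics there is no threshold, and we determine the limiting error of every instance: it is the least variance of an unbiased sparsification of the minimizer.

## 1 Introduction

Large networks are costly to store and evaluate, and many of their weights can be set to zero at little loss. Dynamic methods decide which weights to keep while the model is trained. One of the simplest is DPF (Lin et al., 2020). It keeps dense weights $w_t\in\mathbb R^d$, prunes them to a vector $\tilde w_t$ with $k$ nonzero entries, and applies the gradient at $\tilde w_t$ to $w_t$.

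The main theorem of Lin et al. concerns an $L$-smooth, $\mu$-strongly convex $f$ with minimizer $w^\star$. If the stochastic gradients have second moment at most $G^2$, a randomly selected iterate satisfies

$$\mathbb E f(\tilde w_I)-f(w^\star)=O\Big(\frac{G^2}{\mu T}+L\,\mathbb E\big[\delta_I\|w_I\|^2\big]\Big),\qquad \delta_t\|w_t\|^2=\|w_t-\tilde w_t\|^2. \tag{1}$$

Both $G$ and the last term depend on the trajectory. Thus (1) does not tell us whether DPF is stable, how large its final error is, or whether it finds a minimizer that is itself sparse. We answer these questions without changing the update.

**Contributions.**

- We prove an $O(1/T)$ bound whose error floor depends only on the problem and is optimal up to an absolute factor. For the distance to $w^\star$ we obtain the exact worst-case constant. (Sec. 4)
- We compute the limiting error on every strongly convex quadratic, at every sparsity level. (Sec. 4)
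- We show that our condition on $k$ is necessary. Already at 90% sparsity and $L/\mu=2$, DPF can diverge under every rule for choosing masks. (Sec. 5)

## 2 Related work

**Analyses of DPF.** The closest result is (1). Mohtashami et al. (2022) cover DPF in a general framework, with rates that depend on the alignment of gradients along the run. Khaled & Richtárik (2019) obtain a floor proportional to $\|w^\star\|^2$ for a different method, which overwrites the iterate by an unbiased compression of small variance. We know of no earlier bound for DPF whose floor is determined by $w^\star$, and of no matching lower bound.

**Straight-through training.** With magnitude masks, DPF is a form of dual averaging (Tai et al., 2022). Weights that oscillate and are correct only on average are familiar from quantization (Nagel et al., 2022). For one trained layer on a fixed grid, Eamaz (2027) bounds the cost of this oscillation with a sharp constant. In pruning, the size of the oscillation is set by the dynamics and can grow without bound. Mohamed et al. (2024) prove support recovery under restricted isometry for a straight-through method that solves a least-squares problem at each step.

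**Hard thresholding.** Methods that discard the pruned weights can compete with the best $h$-sparse model. With $\kappa=L/\mu$, this is possible for $k$ of order $\kappa^2h$ (Jain et al., 2014), and of order $\kappa h$ with adaptive regularization (Axiotis & Sviridenko, 2022). Peste et al. (2021) treat stochastic gradients. These analyses do not apply to DPF, and Section 5 shows that their conclusions can fail for it.

**Borrowed tools.** Inequality (5) below extends a projection lemma of Jain et al. (2014) from sparse to arbitrary reference points. The quantity $\Delta_s$ comes from unbiased gradient sparsification (Wangni et al., 2018). Also, $\Delta_k+\|w^\star\|^2$ is the squared $k$-support norm of Argyriou et al. (2012). Like Lin et al., we average iterates as in Lacoste-Julien et al. (2012).

## 3 Method

Fix $1\le k<d$. Let $H_k$ keep $k$ entries of largest magnitude, with ties broken arbitrarily, and zero the rest. We study

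$$\tilde w_t=H_k(w_t),\qquad w_{t+1}=w_t-\gamma_tg_t. \tag{DPF}$$

Given the past, $g_t$ has mean $\nabla f(\tilde w_t)$. We assume only $\mathbb E\|g_t-\nabla f(\tilde w_t)\|^2\le\sigma^2$, which holds with $\sigma=G$ in the setting of (1).

The start $w_0$ and the rates $\gamma_t>0$ are deterministic. Put $R=\|w_0-w^\star\|$ and

$$S_T=\sum_{t<T}\gamma_t,\qquad \mathrm{Err}_T=\frac1{S_T}\sum_{t<T}\gamma_t\,\mathbb E\|\tilde w_t-w^\star\|^2 .$$

The rates are *decaying* if $\gamma_t\to0$ and $S_T\to\infty$.

**Pruning error of the minimizer.** For an integer $0\le h<k$, let

$$\tau_h=\|w^\star-H_h(w^\star)\|,\qquad \beta_h=\frac{k-h}{d-k}.$$

Here $\beta_h$ is the number of spare weights per pruned weight.

**Sparsification variance.** For real $0<s\le k$, let

$$\Delta_s=\inf\Big\{\sum_{i:\,w_i^\star\ne0}\Big(\frac1{\pi_i}-1\Big)(w_i^\star)^2\ :\ \pi\in[0,1]^d,\ \sum_i\pi_i=s\Big\}.$$

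The sum is the variance incurred by keeping entry $i$ with probability $\pi_i$ and rescaling it by $1/\pi_i$. For $h<s$,

$$\Delta_s\le\frac{d-s}{s-h}\,\tau_h^2,\qquad \Delta_s\le\frac{\|w^\star-H_h(w^\star)\|_1^2}{s-h}. \tag{2}$$

To see this, take $\pi_i=1$ on the $h$ largest entries. For the first bound, take $\pi$ constant on the others. For the second, take $\pi_i\ge\min\{1,(s-h)|w_i^\star|/\|w^\star-H_h(w^\star)\|_1\}$ on the others.

## 4 Convergence Analysis

Proofs are in Appendix A.

**Strongly convex functions.** Let $\mathcal F$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$, and put

$$\kappa=\frac L\mu,\qquad \omega=\frac{\kappa-1}{2\sqrt\kappa}.$$

**Theorem 4.1.** *Let $f\in\mathcal F$, and let $0\le h<k$ satisfy $\epsilon:=1-\omega/\sqrt{\beta_h}>0$. Set*

$$p=\frac{k-h}{d-h},\qquad t_0=\frac{160\kappa}{\epsilon^2p},\qquad \gamma_t=\frac{8}{\epsilon p\mu(t+t_0)}.$$

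*Draw $I\in\{0,\dots,T-1\}$ independently of the run, with $\Pr(I=t)\propto t+t_0-1$. Then*

$$\mathbb Ef(\tilde w_I)-f(w^\star)\le\frac{5p\mu t_0^2R^2}{T^2}+\frac{320\,\sigma^2}{\epsilon^2p\mu T}+\frac{80L}{\epsilon^2\beta_h}\,\tau_h^2. \tag{3}$$

*If $w^\star$ is $h$-sparse, then also $\mathbb E\|\tilde w_T-w^\star\|^2=O(1/T)$.*

For example, if $k-h\ge\kappa(d-k)$, then $\epsilon,p\ge\frac12$ and the bound is

$$O\Big(\frac{\kappa LR^2}{T^2}+\frac{\sigma^2}{\mu T}+L\,\frac{d-k}{k-h}\,\|w^\star-H_h(w^\star)\|^2\Big).$$

This has the form of (1), but no term refers to the trajectory. The next theorem gives the exact constant and shows that the condition $\epsilon>0$ cannot be relaxed.

**Theorem 4.2.** *Let $0\le h<k<d$, and let the rates be decaying.*

*(a) If $\sqrt{\beta_h}>\omega$, then every $f\in\mathcal F$ satisfies*

$$\limsup_{T\to\infty}\mathrm{Err}_T\le C^\star\tau_h^2,\qquad C^\star=\frac{1+\omega^2}{(\sqrt{\beta_h}-\omega)^2}.$$

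*There is an $f\in\mathcal F$ with $\tau_h=1$ for which $\mathrm{Err}_T\to C^\star$.*

*(b) If $\sqrt{\beta_h}\le\omega$, then for every $B>0$ there is an $f\in\mathcal F$ with $\tau_h=1$ and $\liminf_T\mathrm{Err}_T\ge B$.*

*The examples in (a) and (b) do not depend on the start, the rates or the noise.*

It follows that the last term of (3) is optimal up to an absolute factor. The factor $1/p$ in the middle term is also unavoidable for rates of this form (Appendix A.6).

**Non-convex and nearly quadratic functions.** Our upper bound uses only how far the gradient is from a linear map. Suppose that for some $w^\star$, some symmetric $A\succ0$ and some $\rho\in[0,1)$,

$$\|A^{-1}\nabla f(x)-(x-w^\star)\|\le\rho\|x-w^\star\|\quad\text{for all $k$-sparse }x. \tag{4}$$

This condition does not imply convexity. Every $f\in\mathcal F$ satisfies it with $A=\frac{L+\mu}2\mathrm{Id}$ and $\rho=\frac{\kappa-1}{\kappa+1}$, because $f-\frac{L+\mu}4\|\cdot\|^2$ is $\frac{L-\mu}2$-smooth. A strongly convex quadratic satisfies it with $\rho=0$, whatever its condition number.

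**Theorem 4.3.** *Assume (4). Let $0<s\le k$ and $q=\frac{k-s}{d-s}$, and suppose that $q>\rho^2$ or $\rho=0$. Put $c=1-\rho^2/q$, with $c=1$ if $\rho=0$. For decaying rates,*

$$\limsup_{T\to\infty}\mathrm{Err}_T\le\frac{(1-q)\Delta_s}{c}.$$

*For a constant rate $\gamma<c/(4\|A\|)$,*

$$\mathrm{Err}_T\le\frac{(1-q)\Delta_s+\|A^{-1}\|\big(R^2/(\gamma T)+\gamma\sigma^2\big)}{c-4\gamma\|A\|}.$$

With $\gamma\propto T^{-1/2}$, the excess over the floor is $O(T^{-1/2})$. On quadratics, the floor is attained by every instance.

**Theorem 4.4.** *Let $f(x)=\frac12\langle x-w^\star,A(x-w^\star)\rangle$ with $A\succ0$. For every $k$, every $w^\star$, every start and all decaying rates,*

$$\lim_{T\to\infty}\mathrm{Err}_T=\Delta_k .$$

The limit does not depend on $A$. It is zero when $w^\star$ is $k$-sparse, so no spare weights are needed. In general, (2) bounds it without reference to $d$.

The theorem also quantifies the gain over (1). On a quadratic, the $\gamma$-weighted average of $\mathbb E[\delta_t\|w_t\|^2]$ is asymptotically at least $\Delta_k$. For $w^\star=(1,\dots,1)$ it is at least $\frac dk\Delta_k$ (Appendix A.6).

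**Other compression schemes.** The upper bounds use the pruning rule only through inequality (5). This gives three extensions, checked in Appendix A.6.

- They hold for pruning groups of weights by Euclidean norm, with $d,k,h$ counting groups.
- Theorem 4.1 and the upper bound in Theorem 4.2 hold with $h=0$ for every compressor with $\delta_t\le\delta<4\kappa/(\kappa+1)^2$, after replacing $k/d$ by $1-\delta$.
- For nonincreasing decaying rates, the asymptotic upper bounds are unchanged if the mask is recomputed only every $N$ steps, as in the implementation of Lin et al.

## 5 Counterexamples

Beyond the threshold, DPF can fail in two ways.

**Theorem 5.1.**

*(a) Suppose $\frac kd\le\big(\frac{\kappa-1}{\kappa+1}\big)^2$, that is, $\sqrt{\beta_0}\le\omega$. There is an $f\in\mathcal F$ with $\|w^\star\|=1$ such that*

$$\mathbb E\|w_T\|\ge\mu S_T-\|w_0\|$$

*for every start, all rates, and every rule that chooses masks with at most $k$ ones. Under magnitude pruning, $\mathbb Ef(\tilde w_T)\to\infty$ whenever $S_T\to\infty$.*

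*(b) Let $w^\star$ have exactly $h<k$ nonzero entries, and suppose $\sqrt{\beta_h}\le\omega$. There is an $f\in\mathcal F$ with minimizer $w^\star$ on which DPF with exact gradients and rates $\gamma_t<1/L$ has $\tilde w_t\not\to w^\star$. This holds for every start that is positive outside the support of $w^\star$.*

On the function in (a), bound (1) gives no finite floor for any mask rule. Indeed, if $G<\infty$, strong convexity gives $\mathbb E\|\tilde w_t-w^\star\|^2\le G^2/\mu^2$, and therefore $\mathbb E[\delta_t\|w_t\|^2]\to\infty$.

Part (b) and Theorem 4.1 together settle exact recovery. A minimizer with $h<k$ nonzero entries is recovered on all of $\mathcal F$, from all starts, if and only if

$$\frac{k-h}{d-h}>\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

## 6 Discussion

**Magnitude masks are optimal for DPF.** The lower bounds in Theorems 4.2 and 4.4 hold for every mask rule with $k$ ones that keeps $\mathbb Ew_t$ bounded (Lemma A.2). No such rule improves on $C^\star$ in the worst case, or on $\Delta_k$ for any quadratic.

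**Comparison with one-shot pruning.** If the dense model stays bounded, the gradients must average to zero. On a quadratic, the pruned models must then be unbiased over time, and $\Delta_k$ is the cost of this. For $w^\star=(1,\dots,1)$, pruning the minimizer once gives squared error $d-k$, while DPF settles at $\frac dk(d-k)$. This may be one reason why Lin et al. observe gains from fine-tuning on a frozen mask.

**Limitations.** For large $\kappa$, Theorem 4.1 permits only mild pruning. Theorem 4.2(b) shows that this restriction belongs to the algorithm. For an individual non-quadratic $f$, the error can be below our worst-case value, and we do not determine it. We do not treat momentum or weight decay.

## A Missing Proofs

Write $u_t=\tilde w_t-w^\star$ and $v_t=w_t-w^\star$. We drop the index within a single step. All iterates have finite second moments by induction, since $\|\tilde w_t\|\le\|w_t\|$ and the gradient grows at most linearly on sparse vectors.

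For $f\in\mathcal F$ we put $m=\frac{L+\mu}2$ and $\rho=\frac{\kappa-1}{\kappa+1}$. Then $\omega^2=\frac{\rho^2}{1-\rho^2}$ and $m(1-\rho^2)=\frac{2L\mu}{L+\mu}\ge\mu$.

### A.1 Two lemmas

**Lemma A.1.** *Let $0<s\le k$, $q=\frac{k-s}{d-s}$ and $b=(1-q)\Delta_s$. For every $w$, the vectors $u=H_k(w)-w^\star$ and $v=w-w^\star$ satisfy*

$$\|u-v\|^2\le(1-q)\|v\|^2+b. \tag{5}$$

*If $\rho$ and $c$ are as in Theorem 4.3 and $\|y-u\|\le\rho\|u\|$, then*

$$2\langle y,v\rangle+b\ge\max\{(q-\rho^2)\|v\|^2,\ c\|u\|^2\}. \tag{6}$$

*Proof.* Take a feasible $\pi$ of finite cost in the definition of $\Delta_s$. The numbers $(1-q)(1-\pi_i)$ lie in $[0,1]$ and sum to $d-k$. Since $\|u-v\|^2$ is the sum of the $d-k$ smallest values $w_i^2$,

$$\|u-v\|^2\le(1-q)\sum_i(1-\pi_i)w_i^2 .$$

For $\pi_i>0$,

$$(w_i-w_i^\star)^2+\Big(\frac1{\pi_i}-1\Big)(w_i^\star)^2-(1-\pi_i)w_i^2=\frac{(\pi_iw_i-w_i^\star)^2}{\pi_i}\ge0.$$

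For $\pi_i=0$ we have $w_i^\star=0$, so $(1-\pi_i)w_i^2=(w_i-w_i^\star)^2$. Summing and taking the infimum over $\pi$ gives (5).

Expanding (5) gives $2\langle u,v\rangle+b\ge\|u\|^2+q\|v\|^2$. Hence

$$2\langle y,v\rangle+b\ge\|u\|^2+q\|v\|^2-2\rho\|u\|\|v\| .$$

Minimizing the right side over $\|u\|$, or over $\|v\|$, gives (6). ∎

For $h<s$, the first bound in (2) yields

$$b\le\frac{d-k}{s-h}\,\tau_h^2. \tag{7}$$

For $f\in\mathcal F$ and $s<k$, we will also use the identity

$$1-\frac{\rho^2}q=(1-\rho^2)\Big(1-\omega^2\,\frac{d-k}{k-s}\Big). \tag{8}$$

**Lemma A.2.** *Let the rates be decaying. Suppose that $B\ge0$ and $\xi\in\mathbb R^d$ satisfy*

$$\|x-w^\star\|^2\ge B+\langle\xi,\nabla f(x)\rangle\quad\text{for all $k$-sparse }x. \tag{9}$$

*Then $\mathrm{Err}_T\ge B-O(1/S_T)$. The same holds for any other mask rule with $k$ ones for which $\mathbb Ew_t$ is bounded.*

*Proof.* Let $Z_T=\sum_{t<T}\gamma_t(\mathbb E\|u_t\|^2-B)$. By (9) and the update rule,

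$$Z_T\ge\langle\xi,w_0-\mathbb Ew_T\rangle .$$

This proves the last claim.

For magnitude pruning there are two cases. If $\mathbb E\|u_T\|^2\ge B$, then $Z_{T+1}\ge Z_T$. Otherwise, $\|w_T\|\le\sqrt{d/k}\,\|\tilde w_T\|$ gives $\|\mathbb Ew_T\|\le\sqrt{d/k}\,(\|w^\star\|+\sqrt B)$. In that case $Z_{T+1}\ge Z_T-B\gamma_T\ge-C$, for a constant $C\ge0$ independent of $T$. Since $Z_0=0$, induction gives $Z_T\ge-C$ for all $T$. ∎

### A.2 Proof of Theorem 4.1

Take $s=h+\frac\epsilon2(k-h)$. Then $q\ge p/2$, and (7) gives $b\le2\tau_h^2/(\epsilon\beta_h)$. Moreover,

$$\omega^2\,\frac{d-k}{k-s}=\frac{(1-\epsilon)^2}{1-\epsilon/2}\le1-\epsilon .$$

By (8), $c=1-\rho^2/q\ge\epsilon(1-\rho^2)>0$.

Write $\nabla=\nabla f(\tilde w)$, $P=\langle\nabla,u\rangle$ and $D=2\langle\nabla,v\rangle+mb$. Convexity and smoothness give

$$f(\tilde w)-f(w^\star)\le P\le L\|u\|^2,\qquad\|\nabla\|^2\le LP .$$

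Put $\alpha=\epsilon p\mu/4$. Inequality (6) with $y=\nabla/m$ gives

$$D\ge m\epsilon q(1-\rho^2)\|v\|^2\ge2\alpha\|v\|^2,\qquad D\ge m\epsilon(1-\rho^2)\|u\|^2. \tag{10}$$

We claim that

$$D\ge\tfrac\epsilon5(P-mb). \tag{11}$$

If $q\le\frac12$, then $\rho^2<\frac12$, and (10) gives $D\ge\frac{\epsilon L}4\|u\|^2\ge\frac\epsilon4P$.

If $q>\frac12$, Young's inequality gives

$$P=\langle\nabla,v\rangle+\langle\nabla,u-v\rangle\le\langle\nabla,v\rangle+\tfrac12P+\tfrac L2\|u-v\|^2 .$$

With (5), this becomes $P\le D+L(1-q)\|v\|^2+(L-m)b$. We have $L-m\le m$ and $L(1-q)\le2m(1-\rho^2)\le4mq(1-\rho^2)$. So (10) yields $P\le(1+4/\epsilon)D+mb$. This proves (11).

Averaging (10) and (11) gives $D\ge\alpha\|v\|^2+\frac\epsilon{10}(P-mb)$. Since $\gamma_tL\le\epsilon/20$,

$$\begin{aligned}\mathbb E\|v_{t+1}\|^2&\le\mathbb E\big[\|v_t\|^2-\gamma_t(D_t-mb)+\gamma_t^2LP_t\big]+\gamma_t^2\sigma^2\\&\le(1-\alpha\gamma_t)\,\mathbb E\|v_t\|^2-\frac{\epsilon\gamma_t}{20}\,\mathbb EP_t+2\gamma_tLb+\gamma_t^2\sigma^2 .\end{aligned}$$

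Let $\lambda_t=t+t_0-1$. Then $\gamma_t=2/(\alpha\lambda_{t+1})$ and $1-\alpha\gamma_t=\lambda_{t-1}/\lambda_{t+1}$. Multiply by $\lambda_t/\gamma_t$ and sum over $t<T$. With $\Lambda=\sum_{t<T}\lambda_t\ge T^2/2$, the sum telescopes to

$$\frac\epsilon{20}\sum_{t<T}\lambda_t\mathbb EP_t+\frac\alpha2\lambda_{T-1}\lambda_T\,\mathbb E\|v_T\|^2\le\frac\alpha2t_0^2R^2+\frac{2T\sigma^2}\alpha+2Lb\Lambda .$$

Dividing by $\epsilon\Lambda/20$ gives (3).

If $\tau_h=0$, then $b=0$ and the last display gives $\mathbb E\|v_T\|^2=O(1/T)$. Finally, (5) gives $\|u_T\|\le2\|v_T\|$. ∎

### A.3 Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* Let $V_t=\mathbb E\langle v_t,A^{-1}v_t\rangle$ and $y_t=A^{-1}\nabla f(\tilde w_t)$. By (4), $\langle y_t,Ay_t\rangle\le4\|A\|\|u_t\|^2$. Therefore

$$V_{t+1}\le V_t-2\gamma_t\mathbb E\langle y_t,v_t\rangle+\gamma_t^2\big(4\|A\|\,\mathbb E\|u_t\|^2+\|A^{-1}\|\sigma^2\big). \tag{12}$$

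Apply (6) and sum over $t<T$:

$$\sum_{t<T}\gamma_t\big(c-4\gamma_t\|A\|\big)\mathbb E\|u_t\|^2\le bS_T+\|A^{-1}\|\Big(R^2+\sigma^2\sum_{t<T}\gamma_t^2\Big).$$

This is the claim for a constant rate.

For decaying rates, $\sum_{t<T}\gamma_t^2=o(S_T)$. For any $\eta\in(0,c)$, we have $4\gamma_t\|A\|\le\eta$ for all but finitely many $t$. Hence $\limsup\mathrm{Err}_T\le b/(c-\eta)$, and we let $\eta\to0$. ∎

*Proof of Theorem 4.4.* Theorem 4.3 with $\rho=0$ and $s=k$ gives $\limsup\mathrm{Err}_T\le\Delta_k$. If $w^\star$ is $k$-sparse, then $\Delta_k=0$ and we are done.

Otherwise, by continuity, there is $\theta>0$ such that the numbers $\pi_i=\min\{1,|w_i^\star|/\theta\}$ sum to $k$. Define

$$\bar w_i=\operatorname{sign}(w_i^\star)\max\{|w_i^\star|,\theta\},\qquad\operatorname{sign}(0)=1 .$$

Then $(\bar w_i-w_i^\star)^2=\theta^2(1-\pi_i)^2$. The cost of $\pi$ in the definition of $\Delta_k$ is $\theta^2\sum_i\pi_i(1-\pi_i)$. Thus

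$$\|\bar w-w^\star\|^2+\Delta_k\le\theta^2\sum_i(1-\pi_i)=(d-k)\theta^2 .$$

Every entry of $\bar w$ has magnitude at least $\theta$, so every $k$-sparse $x$ satisfies $\|x-\bar w\|^2\ge(d-k)\theta^2$. Combining the two inequalities and expanding around $w^\star$ gives

$$\|x-w^\star\|^2\ge\Delta_k+2\langle\bar w-w^\star,x-w^\star\rangle .$$

This is (9) with $B=\Delta_k$ and $\xi=2A^{-1}(\bar w-w^\star)$. Lemma A.2 completes the proof. ∎

### A.4 The hard function

Let $a$ be the unit vector whose first $h$ entries are zero and whose other entries equal $(d-h)^{-1/2}$. For $u\in\mathbb R^d$, write $z=\langle u,a\rangle$ and $r=\|u-za\|$. Let $\Pi$ be the projection onto the convex cone $K=\{u:z\ge\sqrt\kappa\,r\}$.

Take $w^\star=w^\circ+\tau a$, where $w^\circ$ is supported on the first $h$ coordinates and $\tau\in\{0,1\}$. With $u=x-w^\star$, define

$$f(x)=\frac\mu2\|u\|^2+\frac{L-\mu}2\operatorname{dist}(u,K)^2,\qquad\nabla f(x)=Lu-(L-\mu)\Pi u. \tag{13}$$

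Half the squared distance to a closed convex set is convex and $1$-smooth. Hence $f\in\mathcal F$, and its minimizer is $w^\star$.

**Lemma A.3.** *The vector $\Pi u$ is a nonnegative combination of $u$ and $a$, and*

$$\langle\nabla f(x),a\rangle\le\frac{2L}{\kappa+1}(z-\omega r)\quad\text{for all }x. \tag{14}$$

*If $x$ is $k$-sparse and its first $h$ entries are nonzero, then*

$$z+\tau\le\sqrt{\beta_h}\,r. \tag{15}$$

*Proof.* If $z\ge\sqrt\kappa r$, then $\Pi u=u$. If $\sqrt\kappa z+r\le0$, then $\Pi u=0$. In the remaining case $r>0$, and $u$ projects onto a boundary ray:

$$\Pi u=\frac{\sqrt\kappa z+r}{\kappa+1}\Big(\big(\sqrt\kappa-\tfrac zr\big)a+\frac ur\Big).$$

In all three cases the first claim holds, and $\langle\Pi u,a\rangle\ge\frac{\kappa z+\sqrt\kappa r}{\kappa+1}$. By (13),

$$\langle\nabla f(x),a\rangle\le\frac{\mu}{\kappa+1}\big(2\kappa z-(\kappa-1)\sqrt\kappa\,r\big),$$

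which is (14).

For (15), let $x'$ be $x$ with its first $h$ entries set to zero. It has at most $k-h$ nonzero entries. Also $\langle x',a\rangle=z+\tau$ and $\|x'-(z+\tau)a\|\le r$. Cauchy–Schwarz on the support of $x'$ gives

$$(z+\tau)^2\le\frac{k-h}{d-h}\,\|x'\|^2\le\frac{k-h}{d-h}\big((z+\tau)^2+r^2\big).$$

Rearranging gives $(z+\tau)^2\le\beta_hr^2$. ∎

### A.5 Proofs of Theorems 4.2 and 5.1

*Upper bound in Theorem 4.2.* Let $\nu=\omega/\sqrt{\beta_h}<1$, and apply Theorem 4.3 with $s=k-\nu(k-h)$. Then $c=(1-\nu)/(1+\omega^2)$, by (8) if $\nu>0$ and by definition if $\nu=0$. By (7), $b\le\tau_h^2/((1-\nu)\beta_h)$. Hence $b/c\le C^\star\tau_h^2$.

*Lower bounds in Theorem 4.2.* In case (a), set $B=C^\star$ and $\eta=2\sqrt B(\rho+\sqrt B)$. In case (b), take the given $B$ and set $\eta=B$.

Use (13) with $\tau=1$, and let the first $h$ entries of $w^\circ$ equal $M=1+\eta+\sqrt B$. Then $\tau_h=1$. Put $\psi=z-\omega r$. We show that every $k$-sparse $x$ satisfies

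$$\|u\|^2\ge B+\eta\psi. \tag{16}$$

Suppose first that one of the first $h$ entries of $x$ is zero. Then $\|u\|\ge M$. Since $\psi\le\|u\|$, we get $\|u\|^2-\eta\psi\ge\|u\|(\|u\|-\eta)\ge B$.

Otherwise, (15) gives

$$\psi+1\le(\sqrt{\beta_h}-\omega)\,r. \tag{17}$$

In case (b) this implies $\psi\le-1$, so (16) holds. In case (a), Cauchy–Schwarz and (17) give

$$\sqrt{1+\omega^2}\,\|u\|\ge\omega z+r=\omega\psi+(1+\omega^2)r\ge\omega\psi+\frac{(1+\omega^2)(1+\psi)}{\sqrt{\beta_h}-\omega}.$$

Since $\omega/\sqrt{1+\omega^2}=\rho$, this says $\|u\|\ge\sqrt B+(\rho+\sqrt B)\psi$. Now $\|u\|^2\ge2\sqrt B\|u\|-B$ yields (16).

By (14) and (16), condition (9) holds with $\xi=\frac{\eta(\kappa+1)}{2L}a$. Lemma A.2 gives $\liminf\mathrm{Err}_T\ge B$. ∎

*Proof of Theorem 5.1(a).* Use (13) with $h=0$ and $\tau=1$. By (14) and (15), every $k$-sparse $x$ satisfies

$$\langle\nabla f(x),a\rangle\le-\frac{2L}{\kappa+1}\le-\mu .$$

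So $\mathbb E\langle w_T,a\rangle\ge\langle w_0,a\rangle+\mu S_T$, for any mask rule. For magnitude pruning, $\|\tilde w_T\|\ge\sqrt{k/d}\,\|w_T\|$, and strong convexity gives $\mathbb Ef(\tilde w_T)\to\infty$. ∎

*Proof of Theorem 5.1(b).* Permute the coordinates so that the support of $w^\star$ comes first, and use (13) with $\tau=0$.

Suppose $w_{t,i}>0$ for all $i>h$. For these $i$ we have $0\le u_{t,i}\le w_{t,i}$, so $(\Pi u_t)_i\ge0$ by Lemma A.3. Hence $w_{t+1,i}\ge(1-\gamma_tL)w_{t,i}>0$. By induction, $\langle w_t,a\rangle>0$ for all $t$.

Assume that $\tilde w_t\to w^\star$. From some time $t_1$ on, the first $h$ entries of $\tilde w_t$ are nonzero. Then (14) and (15) give $\langle\nabla f(\tilde w_t),a\rangle\le0$, so $\langle w_t,a\rangle\ge\langle w_{t_1},a\rangle$ for $t\ge t_1$. At these times $\tilde w_t$ keeps the $k-h$ largest of the last $d-h$ entries of $w_t$. Therefore

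$$\|u_t\|\ge\sqrt{\tfrac{k-h}{d-h}}\,\langle w_t,a\rangle\ge\sqrt{\tfrac{k-h}{d-h}}\,\langle w_{t_1},a\rangle>0,$$

a contradiction. ∎

### A.6 The remarks in Section 4

**Optimality of the floor in (3).** The rates of Theorem 4.1 are decaying, and $\gamma_t/\lambda_t$ is decreasing. By summation by parts, $\mathrm{Err}_T$ is a convex combination of the $\lambda$-weighted averages with horizons $1,\dots,T$. The weight of each fixed horizon tends to zero. On the example of Theorem 4.2(a), it follows that

$$\limsup_T\big(\mathbb Ef(\tilde w_I)-f(w^\star)\big)\ge\frac\mu2C^\star=\frac{\mu(\kappa+1)^2}{8\kappa\epsilon^2\beta_h}\ge\frac{L}{8\epsilon^2\beta_h}.$$

**The factor $1/p$.** Take $f(x)=\frac\mu2\|x\|^2$ and $h=0$, so that $p=k/d$. Consider any rates $\gamma_t=\chi/(\mu(t+t_1))$ with $t_1>\chi>0$.

With exact gradients, each step multiplies exactly $k$ coordinates by $1-\mu\gamma_t$. From $w_0=(1,\dots,1)$, the AM–GM inequality gives

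$$\|\tilde w_t\|^2\ge p\|w_t\|^2\ge k\prod_{j<t}(1-\mu\gamma_j)^{2p}=\Omega(t^{-2\chi p}).$$

So an $O(1/T)$ rate requires $\chi\ge1/(2p)$.

Now start at $0$, with noise of variance $\sigma^2$ in the first coordinate only. Then $X_t=\mathbb E\|\tilde w_t\|^2$ obeys $X_{t+1}=(1-\mu\gamma_t)^2X_t+\gamma_t^2\sigma^2$. Solving this recursion gives

$$t\,\mathbb Ef(\tilde w_t)\to\frac{\chi^2\sigma^2}{2(2\chi-1)\mu}\ge\frac{\sigma^2}{8p\mu}.$$

**Comparison with (1) on quadratics.** Here $y_t=u_t$. Summing (12), and using that $\mathrm{Err}_T$ is bounded, shows that the $\gamma$-weighted average of $\mathbb E\langle u_t,v_t\rangle$ is at most $o(1)$.

Let $e=\tilde w-w=u-v$. The first claim follows from $\|e\|^2\ge\|u\|^2-2\langle u,v\rangle$ and Theorem 4.4.

For $w^\star=(1,\dots,1)$, convexity of $1/\pi$ gives $\Delta_k=d(d-k)/k$. Since $\langle\tilde w,e\rangle=0$,

$$\|u\|^2-\langle u,v\rangle=-\langle w^\star,e\rangle\le\sqrt{d-k}\,\|e\| .$$

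By Jensen's inequality, the average of $\mathbb E\|e_t\|^2$ is asymptotically at least $\Delta_k^2/(d-k)=\frac dk\Delta_k$.

**Other compressors.** For groups, the proof of Lemma A.1 applies with $w_i$ a vector and squares read as squared norms.

For a compressor with $\delta_t\le\delta$ and any $\pi\in(0,1)$,

$$\|u-v\|^2\le\delta\|w\|^2\le\frac\delta{1-\pi}\|v\|^2+\frac\delta\pi\|w^\star\|^2 .$$

This is (5) combined with (7), for $h=0$, $k=(1-\delta)d$ and $s=\pi d$.

**Delayed masks.** Suppose the mask at time $t$ was computed from $w_{t'}$, where $t-N<t'\le t$. Let $\zeta_t=\|w_t-w_{t'}\|$. The distance to the set of $k$-sparse vectors is $1$-Lipschitz, so

$$\|\tilde w_t-w_t\|\le\|H_k(w_t)-w_t\|+2\zeta_t .$$

Thus, for any $\eta>0$, inequality (5) holds with $1-q$ replaced by $(1+\eta)(1-q)$ and $b$ replaced by $(1+\eta)b+4(1+1/\eta)\zeta_t^2$. For nonincreasing rates,

$$\sum_{t<T}\gamma_t\mathbb E\zeta_t^2\le N^2\sum_{t<T}\gamma_t^3\big(4\|A\|^2\,\mathbb E\|u_t\|^2+\sigma^2\big).$$

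In the proof of Theorem 4.3, this sum is absorbed in the same way as the $\gamma_t^2$ terms. Letting $\eta\to0$ gives the same limit superior whenever $q>\rho^2$. For $\rho=0$ and $s=k$, let $s\uparrow k$. Scaling $\pi$ by $s/k$ shows that $\limsup_{s\uparrow k}\Delta_s\le\Delta_k$. ∎
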